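# Exact Federated Sampling in a Fixed Number of Communication Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This work shows that the number of rounds needed for federated sampling does not have to depend on the accuracy. For a smooth, strongly log-concave target in dimension $d$, Liang, Wang, Lin and Song reach Wasserstein error $\epsilon$ in $\tilde O((d/\epsilon^2)^{1/3})$ rounds. Under their assumptions, we give a protocol whose output has exactly the target law and which stops within $O(\sqrt\kappa\log(\kappa d))$ rounds on every run, where $\kappa$ is the condition number. The bound improves when the clients are similar. The factor $\sqrt\kappa$ becomes $\sqrt{1+\delta/m}$ if their Hessians differ by at most $\delta$, where $m$ is the strong convexity constant, and it becomes $\rho$ if they agree up to a factor $\rho$. Polynomially small heterogeneity gives a constant number of rounds. Message lengths are random. The expected communication is polynomial and, with shared randomness, nearly linear in $d$.

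## 1 Introduction

In Bayesian federated learning, $N$ clients hold potentials $f^{(1)},\dots,f^{(N)}$ on $\mathbb R^d$. A center must sample from $\pi\propto e^{-f}$, where $f=\sum_cw_cf^{(c)}$ is a weighted average. Each synchronization is slow and may have to be scheduled in advance, so the number of rounds is the main measure of efficiency.

Liang, Wang, Lin and Song [1] study this problem for $m$-strongly convex, $M$-smooth potentials. Their drift-corrected Hamiltonian sampler, AFHMC, attains $\mathcal W_2$ error $\epsilon$ after
$$
O\Big(\Big[\kappa^2+\Big(\frac{HM^2}{\epsilon^2m^5}\Big)^{1/3}\Big]\log\frac{\mathcal W_2^2(\pi_0,\pi)}{\epsilon^2}\Big)
$$
rounds. Here $\kappa=M/m$, and $H=O(M^2d)$ measures heterogeneity. This count grows without bound as $\epsilon\to0$, and so does the count for parallel Picard samplers. Rejection sampling can remove the error, but its running time is normally unbounded. Can a number of rounds fixed in advance produce an exact sample with a reasonable amount of communication?

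We show that it can. Our protocol solves for a whole kinetic Langevin trajectory at once, converts the approximate solution into an exact one in two further rounds, and removes the bias by one rejection test.

## 2 Related Works and Our Contributions

**Federated optimization.** Preconditioning with a local loss goes back to DANE [4]. The rate $\sqrt{\delta/m}\log(1/\epsilon)$ under additive similarity is attained in [5], and relative smoothness is analyzed in [6]. Our solvers adapt these methods to an equation on trajectories. They also borrow acceleration in the presence of a monotone operator from [7], and a reflected correction term from [8].

**Bayesian federated learning.** Before [1], federated Hamiltonian and Langevin samplers needed $\tilde O(\sqrt d/\epsilon)$ rounds [2, 3]. Hegazy et al. [9] construct compressors whose error is exactly Gaussian and can serve as Langevin noise. We apply that idea to whole trajectories.

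**Centralized and parallel samplers.** Any centralized sampler can be run with one aggregated gradient per round. This gives, for example, $\tilde O(\kappa^{2/3}d^{1/3})$ rounds at high accuracy [10]. It gives $d^{o(1)}$ rounds for $\kappa=2$ and constant accuracy [11]. Zhou and Suzuki [12] survey these bounds and prove that such algorithms need $\exp(\Omega(\log^{1/3}d))$ queries.

Parallel Picard methods [13, 14] use many gradients per round. The best bound we know of is $O(\kappa\log(e\kappa)\log(d\log(2\kappa)/\epsilon^2))$ rounds [14]. With polynomially many queries per round, $\Omega(\log d)$ rounds are necessary [15]. The lower bound at exponentially small error in [16] concerns batches of polynomial size on every run, whereas ours are polynomial in expectation.

**Exact sampling.** Bayesian fusion [18] combines subposteriors by rejection or importance sampling on path space. Our test is a weighted version of Fill's algorithm [17]. The integrator and its energy identity are those of AMAGOLD [19], and the norm used for contraction is from [20]. We also use prefetching [21] and randomly shifted grids [22].

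Our contributions are the following.

1. We give an exact sampler with a deterministic, logarithmic number of rounds and polynomial expected communication. We know of no earlier sampler with these properties. The key step is Lemma 6.
2. The round count is independent of $\epsilon$ and $H$. It is accelerated in $\kappa$ and adapts to both additive and multiplicative similarity. Under multiplicative similarity, it depends on $\kappa$ only logarithmically.
3. With shared randomness, the same protocol exchanges $d\,\mathrm{poly}(\kappa,\log d)$ numbers per client in expectation. A variant with messages of length $O(d)$, as in [1], needs $\tilde O(\kappa)$ expected rounds.

## 3 Motivation and Algorithm

In a round, the center sends a message to all clients and receives a reply from each. Messages are finite lists of real numbers and arithmetic is exact. Client $c$ can evaluate $f^{(c)}$ and $\nabla f^{(c)}$. The *cost* of a protocol is the expected number of reals that one client sends and receives. *Shared randomness* means that all parties see the same data-independent sequence of standard Gaussians.

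Translate and rescale so that the starting point is $\theta_0=0$, with $f(0)=0$ and $M=1/100$. For a large absolute constant $A$, put
$$
L=\log(e\kappa d),\quad T=\lceil A\kappa L\rceil,\quad R=Td^2,\quad n=(Td)^4,\quad h=\frac Tn,\quad\sigma=\frac2{\sqrt h},\quad\eta=n^{-7}.\tag1
$$
An initial state $z_0$ and inputs $u_0,\dots,u_{n-1}\in\mathbb R^d$ determine states $z_i=(x_i,v_i)$ and midpoints $q_i$ through
$$
x_{i+1}=x_i+h\bar v_i,\quad v_{i+1}=v_i-2h\bar v_i+hu_i,\quad\bar v_i=\frac{v_i+v_{i+1}}2,\quad q_i=x_i+\frac h2v_i.\tag2
$$
The *ideal chain* with noise $\xi=(\xi_i)$ has inputs $u_i=\sigma\xi_i-\nabla f(q_i)$. An iterative solver can approximate its whole trajectory in few rounds. An approximation, however, cannot always decide a rejection test, and refining it takes an unbounded number of rounds.

We therefore use a chain that depends on finitely many gradients near any given trajectory. Let $\omega_i$ be independent and uniform on $[-\frac12,\frac12)^d$. Let $[q]_i$ be the point of the lattice $\eta(\mathbb Z^d+\omega_i)$ nearest to $q$. The *rounded chain* has inputs
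$$
u_i=\sigma\xi_i-\nabla f([q_i]_i).
$$
The rounding errors average out, so this chain can be predicted to within a small fraction of the mesh $\eta$. The center can then request in advance all the gradients it will need.

The test uses the backward noise and the energy error of the rounded chain:
$$
\zeta_i=\xi_i-2\sqrt h\,\bar v_i,\qquad S=f(x_n)-f(x_0)-\sum_{i<n}\langle\nabla f([q_i]_i),x_{i+1}-x_i\rangle.\tag3
$$
Consider the ideal chain started at $0$ with noise $\zeta_{n-1},\dots,\zeta_0$. Let $\hat y_0,\dots,\hat y_n$ be its approximation by the deterministic solver of Lemma 5, and let $x^\circ$ be the position of $\hat y_n$. These are functions of $\zeta$ alone. With $\psi(x)=f(x)-|x|^2/2$, define for a candidate $Y$
$$
\begin{gathered}
W=\tfrac12\exp\big(\psi(x^\circ)-\psi(x_0)+f(x_n)-f(Y)-S\big)\mathbf 1_{\mathcal A},\\
\mathcal A=\{|Y|\le R,\ |v_n|\le R,\ |\zeta|\le n^2,\ \max_j|\hat y_j|\le3R\}.
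\end{gathered}\tag4
$$
Finally, let $Q=[0,1]^d$, let $\nu$ be the density of $\mathcal N(0,4I/m)$, and put $B=e^{d+\kappa}/\nu(0)$.

**Algorithm 1: One trial.**

1. Take $(z_0,\xi)$ standard Gaussian and form the rounded chain.
2. Round $x_n$ to the nearest point $Y$ of an independent, uniformly shifted copy of $n^{-3}\mathbb Z^d$.
3. Draw $U$ uniformly from $[0,1]$. Fail if $U\ge W$.
4. Toss a fair coin. On heads, return $Y$. On tails, draw $Y'\sim\nu$ and return it with probability $\mathbf 1\{Y\in Q,|Y'|>R\}\,e^{f(Y)-f(Y')}/\nu(Y')$. Otherwise fail.

**Algorithm 2: Exact sampler with a fixed schedule.**

1. Run $\lceil12\log n\rceil$ independent trials in parallel. If any succeeds, return the successful output of least index.
2. Otherwise do the same with $12Td$ new trials.
3. If these also fail, draw pairs $(Y_j,U_j)\sim\nu\otimes\mathrm{Unif}[0,1]$ until $Y_j\in Q$ and $U_j\le1/(B\nu(Y_j))$. Collect all the values $f(Y_j)$ in one round. Return the first $Y_j$ with $U_j\le e^{d-f(Y_j)}/(B\nu(Y_j))$.

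Algorithm 1 specifies the outcome of a trial. Appendix B.1 explains how the parties compute it.

## 4 Convergence Analysis

**Assumption 1.** Each $f^{(c)}$ is differentiable. The global potential $f$ is $m$-strongly convex and $M$-smooth, and $|\nabla f(\theta_0)|^2\le M$.

In [1], convexity and smoothness are required of every client. Remark 1 discusses the condition on $\theta_0$. To describe heterogeneity, suppose that the center can evaluate the gradient of a surrogate $f_0$ satisfying one of the following, with a known parameter.

**Condition A (additive similarity).** The map $\nabla f_0-\nabla f$ is $\delta$-Lipschitz.

**Condition B (multiplicative similarity).** For some $\rho>1$, both $f_0-f$ and $\rho f-f_0$ are convex.

Condition A always holds with $f_0=0$ and $\delta=M$. If $f_0$ is built from $f^{(1)}$, client 1 acts as the center and the server relays aggregated replies. This doubles the number of rounds.

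Our first result concerns a single trial. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1 (One trial).** *Let Assumption 1 hold, together with one of the following:*

- *Condition A with $\delta\le M$, and $\beta^{-1}=1+\frac14(1+\delta/m)^{-1/2}$;*
- *Condition B with $1+\frac1{\kappa d}\le\rho\le2\sqrt\kappa$, and $\beta=1-1/\rho$.*

*Algorithm 1 succeeds with probability at least $1/12$. Given success, its output has law $\pi$. It can be executed within $C(1+L/\log(1/\beta))$ rounds on every run, at cost $\mathrm{poly}(\kappa,d)$. With shared randomness the cost is $O(d(\kappa L/\beta)^C)$.*

**Sketch of proof.** Run backward, the chain contracts, so $x_0$ is almost determined by $\zeta$. The weight (4) removes the remaining dependence between $\zeta$ and the endpoint, and it lies in $[1/3,2/3]$ whenever it is nonzero. A dissipation inequality for (2) lets the trajectory solvers converge at rate $\beta$. Prefetching then gives the rounded chain exactly. With shared randomness, the noise $\xi$ is generated as the compression error of the solver's messages, and the uncompressed computation is rarely needed.

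This leads to the main theorem.

**Theorem 2 (Exact sampling in a fixed number of rounds).** *Under Assumption 1, there is a protocol whose output has law exactly $\pi$ and which, on every run, uses at most*

1. *$C\sqrt\kappa\,L$ rounds, for arbitrary heterogeneity;*
2. *$C\sqrt{1+\delta/m}\,L$ rounds, under Condition A;*
3. *$C\big(1+L/\log\frac{\rho}{\rho-1}\big)=O(\rho L)$ rounds, under Condition B.*

*Its cost and its expected number of local evaluations are $\mathrm{poly}(\kappa,d)$. With shared randomness the cost is $O(d(\kappa L)^C)$, multiplied in case 3 by $(\rho-1)^{-C}$ when $\rho<2$.*

In particular, if $\rho-1\le(\kappa d)^{-a}$ for a fixed $a>0$, the number of rounds is bounded by a constant depending only on $a$. The next statement allows a comparison with AFHMC at equal message length.

**Proposition 3 (Short messages).** *Under Assumption 1 and with shared randomness, an exact sample can be produced in $O(\kappa L^3)$ expected rounds, each carrying $O(d)$ numbers per client.*

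| Method | Error | Rounds | Numbers per client per round |
|---|---|---|---|
| Federated Langevin and HMC [2, 3], fixed $\kappa$ | $\epsilon$ | $\tilde O(\sqrt d/\epsilon)$ | $O(d)$ |
| AFHMC [1], fixed $\kappa$, worst-case $H$ | $\epsilon$ | $\tilde O((d/\epsilon^2)^{1/3})$ | $O(d)$ |
| Aggregated gradients with [11], $\kappa=2$ | $1/10$ | $d^{o(1)}$ | $O(d)$ |
| Parallel Picard [14] | $\epsilon$ | $\tilde O(\kappa)\log(d/\epsilon^2)$ | $\tilde O(\kappa^2d^2/\epsilon^2)$ |
| Theorem 2 | $0$ | $O(\min\{\sqrt\kappa,\sqrt{1+\delta/m},\rho\}L)$, always | $O(d(\kappa L)^C)$, expected |
| Proposition 3 | $0$ | $O(\kappa L^3)$, expected | $O(d)$ |

Table 1: Errors are in $\mathcal W_2$ in the first two rows and in total variation in the next two. The last two rows use shared randomness.

**Remark 1.** For an arbitrary $\theta_0$, replace $M$ by $\max\{M,|\nabla f(\theta_0)|^2\}$. This changes only the logarithm in the round bounds, because case 1 follows from case 2 with $\delta$ equal to the original $M$. To keep the cost small as well, first run an optimization method until Assumption 1 holds.

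**Remark 2.** Without shared randomness, case 1 only queries values and gradients of $f$. By Markov's inequality, truncating it gives a parallel sampler of polynomial width and small constant error. By [15, Theorem 1.4], such samplers need $\Omega(\log d)$ rounds for every fixed $\kappa>1$. The dependence on $d$ is therefore optimal among query protocols of polynomial expected width.

## 5 Conclusions and Discussions

A strongly log-concave federated posterior can be sampled exactly on a schedule fixed before the run. The length of the schedule is logarithmic in the dimension, and its leading factor is set by the similarity of the clients.

**Limitations.** Theorem 2 bounds message lengths only in expectation. The powers of $\kappa$ in the cost, and of $d$ in the local work, are large and have not been optimized. AFHMC uses far fewer local gradients at moderate accuracy, and it needs neither function values nor shared randomness. We do not obtain $\tilde O(\sqrt\kappa)$ rounds and messages of length $O(d)$ simultaneously. The results are theoretical and assume exact arithmetic.

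# Appendix

## A Notations and definitions

Under Condition B, replace $M$ by $\rho M$ before normalizing and defining (1). Then $f_0$ and $f_0-f$ are convex and $M$-smooth. Since $\rho\le2\sqrt\kappa$, this changes only the constants in Theorem 1. In both cases of that theorem, $\beta\ge1/n$ and $1-\beta\ge c/\sqrt\kappa$.

The constant $A$ is fixed last. We use
$$
Th=R^{-2},\qquad R\le\sqrt n,\qquad mT\ge AL/100,\qquad\log n\le C(L+\log A).
$$
In particular, $e^{-cmT}$ is smaller than any given power of $1/n$ when $A$ is large.

The Euclidean norm is $|\cdot|$. For $z=(x,v)$, put $z^\dagger=(x,-v)$ and $\|z\|^2=|x|^2+|x+v|^2$. Then $|z|^2/3\le\|z\|^2\le3|z|^2$.

Write $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. A convex, $M$-smooth $\phi$ satisfies $|\nabla\phi(x)-\nabla\phi(y)|^2\le2MD_\phi(x,y)$. Hence
$$
\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\tfrac m2|x-y|^2+50|\nabla f(x)-\nabla f(y)|^2.\tag5
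$$

For $q\in\mathbb R^{nd}$, put $F(q)=\sum_if(q_i)$, $F_0(q)=\sum_if_0(q_i)$ and $P=F_0-F$. By (2),
$$
v_{i+1}=\tfrac{1-h}{1+h}v_i+\tfrac h{1+h}u_i,\qquad q_{i+1}=q_i+hv_{i+1}.
$$
The midpoints are therefore $q=q^{\rm free}+\mathcal Ku$, where $|q_i^{\rm free}|\le2|z_0|$ and
$$
(\mathcal Ku)_i=\frac h2\sum_{j<i}\Big(1-\Big(\frac{1-h}{1+h}\Big)^{i-j}\Big)u_j,\qquad\|\mathcal K\|_{\rm op}\le\frac T2,\qquad\|\mathcal K\|_{\rm F}^2\le\frac{T^2d}4.\tag6
$$
Each state $z_i$ is a $1$-Lipschitz function of $u$, since its coefficients are at most $h$ and $h\sqrt n=1/R$.

With $q^\circ=q^{\rm free}+\sigma\mathcal K\xi$, the midpoints of the ideal chain solve
$$
q^*=q^\circ-\mathcal K\nabla F(q^*).\tag7
$$
Because $\mathcal K$ is strictly lower triangular, (7) has a unique solution for every $q^\circ$. All solvers run for $J=\lceil C_0\log n/\log(1/\beta)\rceil$ iterations, where $C_0$ is a large absolute constant. Note that $J\le CT$.

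## B Proofs

### B.1 Main proof

Assumption 1 gives $f(y)\ge\frac m4|y|^2-\kappa$ everywhere and $f\le d$ on $Q$. Consequently, for large $A$,
$$
w(y):=\frac{e^{d-f(y)}}{B\nu(y)}\le e^{-m|y|^2/8},\qquad B\le e^{Td}\le e^{mR^2/8}.\tag8
$$

**Proof of Theorem 2.** Case 1 is case 2 with $f_0=0$ and $\delta=M$. It also covers the ranges $\delta>M$ and $\rho>2\sqrt\kappa$. If $\rho<1+1/(\kappa d)$, increase $\rho$ to this value, for which the claimed round bound is already constant. So Theorem 1 applies.

Run Algorithm 2. A sample returned in step 1 or step 2 has law $\pi$. Step 3 is ordinary rejection sampling with acceptance probability $w$. Since $w\ge1/(B\nu)$ on $Q$, its last pair is certain to pass the test. Thus the first accepted pair is among those drawn, and the output again has law $\pi$. The total number of rounds is at most one more than twice that of a trial.

Step 2 is reached with probability at most $1/n$, and step 3 with probability at most $e^{-Td}$. Each pair in step 3 stops the drawing with probability $1/B$, so the expected number of pairs is $B\le e^{Td}$. The total cost is therefore $O(L)$ times the cost of a trial, plus $O(d)$. The same computation applies to local evaluations, whose expected number in a trial is polynomial by the proof below. ∎

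**Proof of Theorem 1.**

*Law of the output.* Condition on $\omega$. By Lemma 3, the density of $(z_n,\zeta)$ is proportional to
$$
\exp\big(\psi(x_0)+S-f(x_n)-\tfrac12|v_n|^2-\tfrac12|\zeta|^2\big).
$$
Given $(z_n,\zeta)$, the point $Y$ is uniform on the cube of side $n^{-3}$ centered at $x_n$. Lemma 4 gives $W\le1$. So the sub-density of $(Y,z_n,\zeta)$ on passing step 3 is proportional to
$$
e^{-f(Y)}\mathbf 1\{|Y|\le R\}\cdot\mathbf 1\{|Y-x_n|_\infty\le\tfrac12n^{-3}\}\cdot\chi(v_n,\zeta),
$$
for a function $\chi$ that depends on neither $Y$ nor $x_n$. Integrating out $(z_n,\zeta)$ shows that $Y$, given that it passes, has density $e^{-f}/Z_R$ on the ball of radius $R$. Here $Z_R=\int_{|y|\le R}e^{-f}$.

The probability used in step 4 is at most $Be^{-mR^2/8}\le1$, by (8). Heads contributes the sub-density $e^{-f}/(2Z_R)$ inside the ball. Since $Q$ lies in the ball, tails contributes at each outside point $y$
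$$
\frac{\nu(y)}2\int_Q\frac{e^{-f(Y)}}{Z_R}\,\frac{e^{f(Y)-f(y)}}{\nu(y)}\,dY=\frac{e^{-f(y)}}{2Z_R}.
$$
Hence the output, given success, has law $\pi$. By Lemmas 2 and 4, $W\ge1/3$ with probability at least $1/2$. The success probability is therefore at least $1/12$.

*Direct execution.* The center draws all random variables. If $|z_0|+|\xi|>n^2$, then $W=0$ by Lemma 4 and the trial fails. Otherwise, Lemma 6 gives the rounded chain and its gradients exactly, and hence $\zeta$ and $Y$. Lemma 5 gives $\hat y$. Two more rounds supply the function values for steps 3 and 4.

This takes $O(J)$ rounds on every run, at cost $O(Jnd)=O(n^2)$. The cost bound holds conditionally on $(z_0,\xi)$, on $U$ and on the lattice of step 2.

*Execution with shared randomness.* The center broadcasts $z_0$, and the parties run Lemma 8. This defines $\xi$, a common path $\hat z$ and an error bound $\Delta$. Let $\hat S$ be the expression for $S$ in (3), evaluated on $\hat z$ without rounding. It is linear in $f$, so one number from each client determines it. The center draws $U$ and the lattice of step 2, and checks four conditions:

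1. $\Delta\le\eta$;
2. $\max_i|\hat z_i|\le R/3$;
3. all points within $n^{-6}$ of $\hat x_n$ round to the same lattice point;
4. $|U-\frac12e^{-\hat S}|>n^{-2}$.

Suppose all four hold. By Lemma 2(b), the rounded chain satisfies $\max_i|z_i-\hat z_i|\le n^{-6}$, whatever $\omega$ is. So the center knows $Y$. Each of the $n+2$ terms in (3) changes by at most $CRn^{-6}$, which gives $|S-\hat S|\le CRn^{-5}$. By Lemma 4, $\mathcal A$ holds and $|W-\frac12e^{-\hat S}|\le n^{-2}$. The center therefore also knows the outcome of step 3.

If a condition fails, the center recovers $\xi$. It then performs the direct execution with the same $z_0$, $\xi$, $U$ and lattice. In either case the outcome is exactly that of Algorithm 1.

Some condition fails with probability $O(n^{-2})$. For the first, use $\mathbb E\Delta^2\le n^{-16}$. For the second, use the first and Lemma 2(c). The third fails with probability at most $2dn^{-3}$, and the fourth with probability at most $2n^{-2}$. The checks do not involve $\omega$, so the direct execution adds $O(1)$ to the cost. The number of rounds is still $O(J)$ on every run. ∎

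### B.2 Ideal process

**Lemma 1 (Dissipation).** *A step of (2) satisfies*
$$
\|z_{i+1}\|^2-\|z_i\|^2\le2h\big(\langle q_i,u_i\rangle+\tfrac13|u_i|^2-\tfrac15|\bar v_i|^2\big).
$$
*Consequently, $\langle\mathcal Ku,u\rangle\ge-\frac13|u|^2$ for all $u$.*

*Proof.* Drop the index $i$. The average of the two positions is $\bar x=q+\frac{h^2}4(u-2\bar v)$. The left side equals
$$
2h\big(\langle\bar x,\bar v\rangle+\langle\bar x+\bar v,u-\bar v\rangle\big)=2h\big(\langle q,u\rangle+(1-\tfrac{h^2}2)\langle\bar v,u\rangle+\tfrac{h^2}4|u|^2-|\bar v|^2\big).
$$
Use $|\bar v||u|\le\frac45|\bar v|^2+\frac5{16}|u|^2$ and $h^2\le\frac1{12}$. For the second claim, sum over the steps with $z_0=0$. ∎

**Lemma 2 (Stability).**

(a) *Let $z$ be an ideal chain. Let $\tilde z$ have inputs $\sigma\xi_i-\nabla f(\tilde q_i)+r_i$, with the same noise. Then*
$$
|z_i-\tilde z_i|\le3e^{-cmhi}|z_0-\tilde z_0|+3h\sum_{j<i}|r_j|.
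$$

(b) *The ideal and rounded chains with the same $(z_0,\xi)$ stay within $3TM\eta\sqrt d\le\frac12n^{-6}$ of each other.*

(c) *For standard Gaussian $(z_0,\xi)$, the ideal chain satisfies $\mathbb P(\max_i|z_i|>R/4)\le n^{-2}$.*

*Proof.* Apply one ideal step, with common noise, to two states. Let $z,z',q,\bar v$ denote differences, and let $g$ be the difference of the gradients. These obey (2) with input $-g$. Moreover, $v=(1+h)\bar v+\frac h2g$ and $x=q-\frac h2v$. Lemma 1 and (5) give
$$
\|z'\|^2-\|z\|^2\le-2h\big(\tfrac m2|q|^2+49|g|^2+\tfrac15|\bar v|^2\big)\le-ch\big(m\|z\|^2+|v|^2+|g|^2\big).\tag9
$$
An extra input $r$ moves the next state by at most $h|r|$. Induction and the equivalence of norms prove (a). Part (b) follows with $|r_j|\le M\eta\sqrt d$.

For (c), let $x^*$ minimize $f$. Then $z^*=(x^*,0)$ is fixed by the noiseless step, and $|z^*|\le10\kappa$. By (9),
$$
\mathbb E\|z_{i+1}-z^*\|^2\le\mathbb E\|z_i-z^*\|^2-ch\,\mathbb E\big(|v_i|^2+|\nabla f(q_i)|^2\big)+Chd.\tag{10}
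$$
Hence $\mathbb E|z_i|\le C(\kappa+\sqrt{Td})\le R/8$. By (a), $z_i$ is a $9\sqrt T$-Lipschitz function of $(z_0,\xi)$. A $\lambda$-Lipschitz function of a standard Gaussian exceeds its mean by $t$ with probability at most $e^{-t^2/(2\lambda^2)}$. A union bound gives $(n+1)e^{-cR^2/T}\le n^{-2}$. ∎

**Lemma 3 (Reversal).** *Fix $\omega$. The sequence $z_n^\dagger,\dots,z_0^\dagger$ is the rounded chain with noise $\zeta_{n-1},\dots,\zeta_0$ and with the lattices in reverse order. The map $(z_0,\xi)\mapsto(z_n,\zeta)$ is a volume-preserving bijection, and*
$$
f(x_n)+\tfrac12|v_n|^2+\tfrac12|\zeta|^2=f(x_0)+\tfrac12|v_0|^2+\tfrac12|\xi|^2+S.
$$

*Proof.* Consider one step, and put $g=\nabla f([q_i]_i)$. Since $q_i=x_{i+1}-\frac h2v_{i+1}$, the reversed step has the same midpoint. Substituting (3) into (2) gives
$$
-v_i=-v_{i+1}+2h\bar v_i-hg+2\sqrt h\,\zeta_i,
$$
which is the reversed step. Also,
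$$
\tfrac12(|\xi_i|^2-|\zeta_i|^2)=\langle2\sqrt h\,\xi_i-2h\bar v_i,\bar v_i\rangle=\tfrac12(|v_{i+1}|^2-|v_i|^2)+\langle g,x_{i+1}-x_i\rangle.
$$
Summing gives the energy identity.

For fixed $q_i$, the map $(v_i,\xi_i)\mapsto(v_{i+1},\zeta_i)$ is affine. The last display with $g=0$ shows that its linear part is orthogonal. The changes of variable $x_i\mapsto q_i$ and $q_i\mapsto x_{i+1}$ are shears. So every step is a volume-preserving bijection. ∎

### B.3 Discrete error control

**Lemma 4 (The weight).** *On $\mathcal A$ we have $|z_0|+|\xi|\le n^2$, $W\in[\frac13,\frac23]$ and $|\log(2W)+S|\le\frac12n^{-2}$. If the rounded chain satisfies $\max_i|z_i|\le R/2$, then $\mathcal A$ holds.*

*Proof.* If $\max_i|z_i|\le10R$, solving (2) for the noise gives $|\xi_i|+|\zeta_i|\le CR/\sqrt h$. In that case $|z_0|+|\xi|+|\zeta|\le n^2$. If $|\zeta|\le n^2$, Lemmas 2, 3 and 5 give
$$
|z_{n-j}^\dagger-\hat y_j|\le3e^{-cmhj}|z_n|+n^{-6}.\tag{11}
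$$
These two facts prove the last claim.

On $\mathcal A$ we have $|z_n|\le2R$. So (11) gives $\max_i|z_i|\le10R$, which implies the first claim. Next,
$$
f(x_{i+1})-f(x_i)-\langle\nabla f(q_i),x_{i+1}-x_i\rangle=D_f(x_{i+1},q_i)-D_f(x_i,q_i).
$$
Both divergences lie in $[0,\frac M8h^2(10R)^2]=[0,\frac1{8n}]$. Adding the effect of rounding gives $|S|\le\frac18+TR\eta\sqrt d$.

By (11) with $j=n$,
$$
|\psi(x^\circ)-\psi(x_0)|+|f(x_n)-f(Y)|\le CR(Re^{-cmT}+n^{-6})+R\sqrt d\,n^{-3}\le\tfrac12n^{-2}.
$$
Thus the exponent in (4) lies in $[-\frac14,\frac14]$, and $W\in[\frac13,\frac23]$. ∎

We now define two solvers for (7). Both start with all variables equal to zero and iterate
$$
p^k=q^\circ-\mathcal Kg^k+r^k.\tag{12}
$$
The perturbations $r^k$ vanish, except in Lemma 8.

Under Condition B, the state is $s^k=p^k$, and
$$
g^k=\nabla F(p^k)+\nabla P(p^k)-\nabla P(p^{k-1}).
$$
Under Condition A, put $\alpha=\frac12(1+\delta/m)^{-1/2}$. The state is $s^k=(p^k,a^k,\bar a^k)$, and
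$$
\begin{gathered}
a^k=\frac{a^{k-1}+\alpha p^k}{1+\alpha},\qquad\bar a^k=\frac{a^{k-1}+\alpha p^{k-1}}{1+\alpha},\qquad e^k=\nabla P(a^k)-\nabla P(\bar a^k),\\
g^k=\nabla F(a^k)+e^k-e^{k-1}+m(p^k-a^k)+\frac m\alpha(p^k-p^{k-1}).
\end{gathered}
$$

Since $F+P=F_0$, in both cases we can write
$$
g^k=G(s^{k-1})+\Gamma(p^k,s^{k-1}),
$$
where $\Gamma$ does not involve $f$. Under Condition B, $G(s^{k-1})=\nabla F(p^{k-1})$. Under Condition A, $G(s^{k-1})=\nabla F(\bar a^k)+\nabla F(a^{k-1})-\nabla F(\bar a^{k-1})$.

The maps $G$ and $\Gamma$ are $C$-Lipschitz, because $m/\alpha\le3M$. Also $\Gamma(0,0)=0$, and $G(s)+\Gamma(p,s)=\nabla F(p)$ when every component of $s$ equals $p$. We write $|s-p|$ for the distance from $s$ to that state.

One round supplies $G(s^{k-1})$. The $i$th block of $\Gamma(p,s)$ depends on $p$ only through $p_i$. So the center solves (12) by forward substitution.

**Lemma 5 (Trajectory solvers).** *For any $q^\circ$ and any perturbations,*
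$$
|q^*|^2\le C\kappa|q^\circ-\mathcal K\nabla F(0)|^2,\qquad|s^k-q^*|^2\le C\kappa\Big(\beta^k|q^*|^2+\sum_{j=1}^k\beta^{k-j}|r^j|^2\Big).
$$
*If all $r^k=0$ and $|q^\circ|\le n^4$, then $|p^J-q^*|\le\eta/(2d)$. In particular, if $|z_0|+|\xi|\le n^2$, the path with inputs $\sigma\xi-\nabla F(p^J)$ stays within $\eta$ of the ideal chain.*

*Proof.* Suppose $p=q^\circ-\mathcal Kg+r$, and put $\tilde g=g-\nabla F(q^*)$. Then $p-q^*=-\mathcal K\tilde g+r$, so Lemma 1 gives
$$
\langle\tilde g,p-q^*\rangle\le\tfrac13|\tilde g|^2+|\tilde g||r|\le|\tilde g|^2+|r|^2.\tag{13}
$$
Taking $p=0$ and $g=\nabla F(0)$, and using (5), proves the first bound. We now apply (13) to the $k$th iteration.

*Condition B.* The three-point identity gives
$$
\langle\tilde g,p^k-q^*\rangle=D_F(p^k,q^*)+D_P(p^k,p^{k-1})+D_{F_0}(q^*,p^k)-D_P(q^*,p^{k-1}).
$$
Moreover, $|\tilde g|^2\le4M\big(D_F(p^k,q^*)+D_P(p^k,p^{k-1})\big)$ and $D_P\le\beta D_{F_0}$. Therefore $V_k=D_{F_0}(q^*,p^k)$ satisfies
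$$
V_k\le\beta V_{k-1}+|r^k|^2.\tag{14}
$$
Since $V_k\ge\frac m2|p^k-q^*|^2$ and $V_0\le|q^*|^2$, the second bound follows.

*Condition A.* Translate coordinates so that $q^*=0$. Put
$$
b^k=p^k+\tfrac\alpha me^k,\qquad\ell_k=|p^k-b^k|,\qquad t_k=|p^k-b^{k-1}|,\qquad D_k=D_F(a^k,q^*).
$$
Then
$$
\tilde g=\nabla F(a^k)-\nabla F(q^*)+m(p^k-a^k)+\tfrac m\alpha(b^k-b^{k-1}).
$$
Since $p^k=a^k+(a^k-a^{k-1})/\alpha$, strong convexity gives
$$
\langle\nabla F(a^k)-\nabla F(q^*),p^k\rangle\ge D_k+\tfrac m2|a^k|^2+\frac{D_k-D_{k-1}}\alpha.
$$
Expanding the other two inner products into squares, we obtain
$$
\langle\tilde g,p^k\rangle\ge D_k+\frac{D_k-D_{k-1}}\alpha+\frac m2\big(|p^k|^2+|p^k-a^k|^2\big)+\frac m{2\alpha}\big(|b^k|^2-|b^{k-1}|^2+t_k^2-\ell_k^2\big).
$$
On the other hand, $M=1/100$ and $m/\alpha\le3M$ give
$$
|\tilde g|^2\le6MD_k+3m^2|p^k-a^k|^2+\frac{6m^2}{\alpha^2}(t_k^2+\ell_k^2)\le\frac{D_k}2+\frac m2|p^k-a^k|^2+\frac m{4\alpha}(t_k^2+\ell_k^2).
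$$
Condition A implies
$$
\ell_k\le\frac{\delta\alpha^2}m|p^k-p^{k-1}|\le\frac{t_k+\ell_{k-1}}4,
$$
so $t_k^2\ge8\ell_k^2-\ell_{k-1}^2$. Also $|p^k|^2\ge\frac12|b^k|^2-\ell_k^2$. Insert these bounds into (13) and multiply by $\alpha$:
$$
\alpha|r^k|^2\ge(1+\tfrac\alpha2)D_k-D_{k-1}+\frac m2\Big[(1+\tfrac\alpha2)|b^k|^2-|b^{k-1}|^2+(\tfrac52-\alpha)\ell_k^2-\tfrac12\ell_{k-1}^2\Big].
$$
Since $\alpha\le\frac12$ and $\beta^{-1}=1+\frac\alpha2$, the quantity $V_k=D_k+\frac m2(|b^k|^2+\ell_k^2)$ satisfies (14).

In the original coordinates, $V_0\le|q^*|^2$. Both $p^k$ and $a^k$ lie within $2\sqrt{V_k/m}$ of $q^*$. The point $\bar a^k$ is a convex combination of $a^{k-1}$ and $p^{k-1}$, and $\beta\ge4/5$. This proves the second bound.

Finally, $|q^\circ|\le n^4$ implies $|q^*|\le n^5$, and $\beta^J\le n^{-C_0}$. If $|z_0|+|\xi|\le n^2$, then $|q^\circ|\le n^3$ by (6). The last claim follows because each state is $1$-Lipschitz in the inputs. ∎

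**Lemma 6 (Exact recovery of the rounded chain).** *Fix $(z_0,\xi)$ with $|z_0|+|\xi|\le n^2$. The center can compute the rounded chain exactly within $J+2$ rounds on every run, at cost $O(Jnd)$.*

*Proof.* Draw an independent copy $\omega'$ of $\omega$. Let $\tilde z$ be the chain from $z_0$ with inputs $\sigma\xi_i-\nabla f(\tilde q_i+\eta\omega_i')$. Then $\tilde q+\eta\omega'$ solves (7) with $q^\circ+\eta\omega'$ in place of $q^\circ$. By Lemma 5, $J$ rounds produce $\hat q$ with $|\hat q-\tilde q|\le\eta/(2d)$. This prediction is independent of $\omega$.

*Accuracy of the prediction.* For fixed $q$, both $[q]_i$ and $q+\eta\omega'_i$ are uniform on the cube of side $\eta$ centered at $q$. So in both chains the conditional mean of the gradient is $\nabla f_\eta$ at the current midpoint, where $f_\eta(q)=\mathbb Ef(q+\eta\omega'_i)$. The function $f_\eta$ is $m$-strongly convex and $M$-smooth, so (9) applies to it. The difference $E_i=z_i-\tilde z_i$ therefore satisfies
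$$
E_{i+1}=\bar E_i+X_i,\qquad\|\bar E_i\|\le\|E_i\|,\qquad\|X_i\|\le b:=h\eta\sqrt d.
$$
Here $\bar E_i$ is determined by the earlier steps, and $X_i$ has conditional mean zero. In the inner product of $\|\cdot\|$,
$$
\|E_{i+1}\|^2\le\|E_i\|^2+2\langle\bar E_i,X_i\rangle+b^2.
$$

Put $t=\eta/(8d)$, and note that $nb^2=\eta^2d/R^2\le t^2/2$. Stop the martingale $\sum_i2\langle\bar E_i,X_i\rangle$ when $\|E_i\|$ first exceeds $t$. Its increments are at most $2tb$ in absolute value. If it is stopped, its value is at least $t^2/2$. Azuma's inequality gives
$$
\mathbb P\big(\max_i\|E_i\|>t\big)\le\exp\Big(-\frac{t^2}{32nb^2}\Big)=e^{-T^2d/2048}.
$$
Outside this event, $|q_i-\hat q_i|\le\eta/d$ for all $i$. On every run, comparing both chains with the ideal chain through Lemma 2(a) gives $|q_i-\hat q_i|\le T\eta\sqrt d$.

*Prefetching.* In one round, the center collects $\nabla f([q]_i)$ for all $i$ and all $q$ with $|q-\hat q_i|_\infty\le\eta/d$. The coordinates of $\omega_i$ are independent of each other and of $\hat q$. The expected number of lattice points per step is therefore $(1+2/d)^d\le e^2$.

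The center then runs the rounded chain from this table. If an entry is missing, it repeats the request with radius $T\eta\sqrt d$, which always suffices. This second request contains at most $(2T\sqrt d+2)^d\le n^d$ points per step. Since $n^de^{-T^2d/2048}\le1$, it costs $O(nd)$ in expectation. ∎

### B.4 Lemmas on compression

**Lemma 7 (Gaussian aggregation).** *Let client $c$ hold $\mu_c\in\mathbb R^D$, and let $\mu=\sum_cw_c\mu_c$. Suppose the center knows $\lambda\ge|\mu|$. With shared randomness, three rounds give all parties a common vector with law exactly $\mathcal N(\mu,s^2I)$, for any given $s>0$. The cost is $O(1+\lambda^2s^{-2}\log(3D))$. The same holds if the center itself holds $\mu$.*

*Proof.* Rescale so that $s=1$. If $\lambda=0$, use a shared Gaussian vector. Otherwise, call $X=\langle Z,\mu\rangle$ a *sketch*, where $Z\sim\mathcal N(0,I_D)$ is fresh and shared. The center obtains a sketch from one number per client.

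We first generate $\Pi\sim\mathrm{Poisson}(|\mu|^2/2)$. With $b=4\log(3D)$, write $|\mu|^2=\gamma_1+\gamma_2$, where
$$
\gamma_1=\mathbb E\min(X^2,b\lambda^2),\qquad\gamma_2=\mathbb E(X^2-b\lambda^2)_+\le3\lambda^2e^{-b/4}=\lambda^2/D.
$$
Request a $\mathrm{Poisson}(b\lambda^2/2)$ number of sketches, and keep each with probability $\min(X^2/(b\lambda^2),1)$. Independently, draw a $\mathrm{Poisson}(\lambda^2/(2D))$ number of tokens. If there is a token, request $\mu$ in full, compute $\gamma_2$, and keep each token with probability $D\gamma_2/\lambda^2$. By Poisson thinning, the total number $\Pi$ of items kept has the required law.

In the second round, request $1+2\Pi$ fresh sketches $X_j=\langle Z_j,\mu\rangle$, and put $r^2=\sum_jX_j^2$. Choose a sign $\varsigma=\pm1$ with probability proportional to $e^{\varsigma r}$. In the third round, broadcast the coefficients of
$$
V=\varsigma\sum_j\frac{X_j}rZ_j.
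$$
If $r=0$, take $V=Z_1$. This handles the case $\mu=0$.

Let $\mu\ne0$. The component of $V$ along $\mu$ is $\varsigma r/|\mu|$, and its square has law $\chi^2_{1+2\Pi}$. By the Poisson mixture representation of the noncentral chi-square law, this is the law of the square of a $\mathcal N(|\mu|,1)$ variable. Given that such a variable has absolute value $r/|\mu|$, its sign has odds $e^r:e^{-r}$. So the component along $\mu$ has law $\mathcal N(|\mu|,1)$.

The projections of the $Z_j$ onto $\mu^\perp$ are independent of $(\Pi,(X_j),\varsigma)$, and the coefficients form a unit vector. Hence the projection of $V$ onto $\mu^\perp$ is an independent standard Gaussian. Adding the Poisson means gives the cost. ∎

**Lemma 8 (Compressed solver).** *Let $z_0$ be standard Gaussian and known to all parties. With shared randomness, a protocol with $O(J)$ rounds and cost $d(T/\beta)^C$ defines a standard Gaussian $\xi$, independent of $z_0$, such that:*

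- *all parties know a path $\hat z$;*
- *the center knows a number $\Delta$ with $\mathbb E\Delta^2\le n^{-16}$, and on every run $\hat z$ stays within $\Delta$ of the ideal chain;*
- *one further round, of cost $O(nd)$, reveals $\xi$ to the center.*

*Proof.* Let $\tau=\sqrt\beta$. Choose $\sigma_k^2$ proportional to $\tau^k$, with $2\sum_{k=1}^J\sigma_k^2=\sigma^2$. Start from $u^0=G^0=\Gamma^0=0$ and $s^0=0$. Iteration $k$ has four steps.

1. With $G^k=G(s^{k-1})$, use Lemma 7 to generate $V^k\sim\mathcal N(G^{k-1}-G^k,\sigma_k^2I)$. Take $\lambda=\sqrt n$ for $k=1$, and $\lambda=C|s^{k-1}-s^{k-2}|$ afterwards.
2. By forward substitution, the center finds $\tilde p^k$ and $\Gamma^k=\Gamma(\tilde p^k,s^{k-1})$ satisfying
$$
\tilde p^k=q^{\rm free}+\mathcal K(u^{k-1}+V^k+\Gamma^{k-1}-\Gamma^k).
$$
3. Use Lemma 7 to generate $\tilde V^k\sim\mathcal N(\Gamma^{k-1}-\Gamma^k,\sigma_k^2I)$, with $\lambda=|\Gamma^{k-1}-\Gamma^k|$.
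4. All parties set $u^k=u^{k-1}+V^k+\tilde V^k$ and $p^k=q^{\rm free}+\mathcal Ku^k$, and update $s^k$.

Let $\sigma_kZ^k$ and $\sigma_k\tilde Z^k$ be the centered parts of $V^k$ and $\tilde V^k$. Each of $Z^k$ and $\tilde Z^k$ is standard Gaussian given the past. So $\xi=\sigma^{-1}\sum_k\sigma_k(Z^k+\tilde Z^k)$ is standard Gaussian and independent of $z_0$. Telescoping gives
$$
u^k=-G^k-\Gamma^k+\sum_{j\le k}\sigma_j(Z^j+\tilde Z^j),\qquad p^k-\tilde p^k=\sigma_k\mathcal K\tilde Z^k.
$$
In particular, collecting $G^J$ reveals $\xi$. Moreover, (12) holds with
$$
r^k=\mathcal K\big(\Gamma(p^k,s^{k-1})-\Gamma^k\big)-\mathcal K\sum_{j>k}\sigma_j(Z^j+\tilde Z^j).
$$

Write $\Lambda$ for any factor of the form $(T/\beta)^C$. By (6), both $\mathbb E|r^k|^2$ and $\mathbb E|p^k-\tilde p^k|^2$ are at most $\Lambda d\sigma^2\tau^k$. By (6), Lemma 5 and $n=T\sigma^2/4$, we also have $\mathbb E|q^*|^2\le\Lambda d\sigma^2$.

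Lemma 5 holds pathwise, so it applies even though $r^k$ involves later noise. Since $\beta=\tau^2$ and $1-\tau\ge c/\sqrt\kappa$, it gives
$$
\mathbb E|s^k-q^*|^2+\mathbb E|\tilde p^k-q^*|^2\le\Lambda d\sigma^2\tau^k.\tag{15}
$$
We have $\sigma_k^2\ge\frac12(1-\tau)\sigma^2\tau^k$, and $\Gamma$ is Lipschitz with $\Gamma(0,0)=0$. So every call to Lemma 7 has $\mathbb E\lambda^2\le\Lambda d\sigma_k^2$. This proves the cost bound.

Let $\hat z$ be the path with inputs $u^J$. Its midpoints are $p^J$. Its inputs equal $\sigma\xi-\nabla F(p^J)+r$, where
$$
|r|=|\nabla F(p^J)-G^J-\Gamma^J|\le C\big(|s^{J-1}-p^J|+|\tilde p^J-p^J|\big)=:\Delta.
$$
By Lemma 2(a), $\hat z$ stays within $3h\sqrt n\,|r|\le\Delta$ of the ideal chain. Finally, $\Lambda\le n^C$ and $\tau^J\le n^{-C_0/2}$. So (15) gives $\mathbb E\Delta^2\le n^{-16}$ when $C_0$ is large. ∎

**Proof of Proposition 3.** After $O(\kappa L)$ rounds of gradient descent, we may assume $|\nabla f(\theta_0)|^2\le m$. Then $|z^*|^2\le T$, and summing (10) shows that the ideal chain satisfies
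$$
h\sum_{i<n}\mathbb E\big(|v_i|^2+|\nabla f(q_i)|^2\big)\le CTd.\tag{16}
$$
Take $f_0=0$. Repeat trials until one succeeds, and cut long messages into pieces of length $d$. By the proof of Theorem 1, it suffices to obtain the conclusions of Lemma 8 in $O(TL)$ rounds at cost $O(TdL^2)$.

Choose $i_0$ uniformly from $\{0,\dots,1/h-1\}$. Begin a window at step $0$ and at every step congruent to $i_0$ modulo $1/h$. Treat these at most $T+1$ windows in order. Put $K=\lceil20\log_2n\rceil$ and $\sigma_k^2=\sigma^22^{-k}/(1-2^{-K})$.

Consider a window whose computed initial velocity is $v$ and whose first midpoint is $q$. Collect and broadcast $g=\nabla f(q)$, and set $p^0\equiv q$ and $u^0\equiv-g$. Let $p^k$ denote the midpoints produced by the inputs $u^{k-1}$. For $k=1,\dots,K$, use Lemma 7 with $\lambda=|p^k-p^{k-1}|$ to generate
$$
u^k-u^{k-1}\sim\mathcal N\big(\nabla F(p^{k-1})-\nabla F(p^k),\sigma_k^2I\big).
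$$
Extend $\hat z$ across the window with the inputs $u^K=\sigma\xi-\nabla F(p^K)$.

As before, $\xi$ is standard Gaussian, is independent of $(z_0,i_0)$, and can be recovered in one round. By Lemma 2(a), we may take $\Delta^2=\sum_{\rm windows}|p^{K+1}-p^K|^2$.

On a window, (6) holds with $T=1$. So $\varphi_k=\mathbb E|p^k-p^{k-1}|^2/\sigma_k^2$ satisfies
$$
\varphi_1\le\mathbb E(|v|^2+|g|^2),\qquad\varphi_{k+1}\le(\varphi_k+d)/2.
$$
Put $\Sigma=\mathbb E\sum_{\rm windows}(d+|v|^2+|g|^2)$, which is finite. The cost is $O(KL\Sigma)$, and $\mathbb E\Delta^2\le\sigma^22^{-K}\Sigma\le4n^{-19}\Sigma$.

Each step other than the first begins a window with probability $h$. So (16) gives $\Sigma\le CTd+CT\,\mathbb E\Delta^2$. Combining the last two inequalities yields $\Sigma\le CTd$ and $\mathbb E\Delta^2\le n^{-16}$, as required. ∎

## C Study on the similarity parameters

If $f_0$ satisfies Condition A, then $f_0+\frac\delta2|\cdot|^2-f$ is convex and $2\delta$-smooth. So $f_0+\frac\delta2|\cdot|^2$ satisfies Condition B with $\rho=1+2\delta/m$. Theorem 2 therefore also gives a constant number of rounds when $\delta/m\le(\kappa d)^{-a}$ for a fixed $a>0$.

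Condition B can hold with constant $\rho$ even when $\delta/m$ is large. Suppose that $a\nabla^2f^{(1)}\preceq\nabla^2f^{(c)}\preceq b\nabla^2f^{(1)}$ for every client. Then $f_0=bf^{(1)}$ satisfies Condition B with $\rho=b/a$.

For example, consider logistic regression with common covariate types $\mathsf a_j$:
$$
f^{(c)}(\theta)=\frac m2|\theta|^2+\sum_j\Big(n_{cj}\log\big(1+e^{\langle\mathsf a_j,\theta\rangle}\big)-y_{cj}\langle\mathsf a_j,\theta\rangle\Big).
$$
If each count $n_{cj}$ is within a factor $2$ of $n_{1j}$, then $\rho=4$, and $O(\log(\kappa d))$ rounds suffice. In the same example, the Hessians of $f^{(1)}$ and $f$ can differ by a constant multiple of $M$.
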